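\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\xb}{\bar x}
\newcommand{\zb}{\bar z}
\newcommand{\xba}{{\bar x^\ast}}
\newcommand{\Sp}{{\mathcal S}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\Hn}{{\mathcal H}^n}
\newcommand{\BH}{\overline\nabla{}^2}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\varco}{var\,co}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
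\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the interlacing of reduced Hessians of prox-regular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} The subspace containing (SC) derivative of the subgradient mapping of a prox-regular function is a family of reduced Hessians. Gfrerer showed that their least eigenvalue is the exact bound of variational convexity. We prove that the whole spectrum obeys an interlacing law: the Morse indices occurring in an SC derivative always form an interval of integers, where a singular reduced Hessian is counted with every index that a small perturbation can give it. Nothing is assumed beyond prox-regularity. This yields a complete description of the possible index sets by $2n$ exact bounds. We also bound from below the measure of the part of the subgradient graph that carries an intermediate index. As one consequence, a local minimizer is tilt-stable exactly when the index one is absent. The results are new already for functions with Lipschitzian gradient in dimension at least three. There they contain the constancy of the index conjectured by \v{S}ver\'ak and proved by Guerra and Tione, but they allow singular Hessians and determinants of both signs.
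}

\section{Introduction}

The eigenvalues of the Hessian of a twice continuously differentiable function vary continuously. Its Morse index, the number of negative eigenvalues, therefore cannot pass from one value to another unless the Hessian comes arbitrarily close to every index in between. For the functions met in optimization this argument breaks down. Their second derivatives jump, take infinite values, and in general depend only measurably on the point.

A second-order theory is nevertheless available for the {\em prox-regular} functions of Poliquin and Rockafellar \cite{PolRo96}. One of its tools is the {\em subspace containing (SC) derivative} of Gfrerer and Outrata \cite{GfrOut22}. Gfrerer \cite{Gfr24} adapted it to $f$-attentive convergence, so that subdifferential continuity is not needed. Each element of this derivative is described by a pair $(P,W)$ of symmetric matrices, and $W$ acts as a reduced Hessian on the range of the projection $P$. By \cite{Gfr24}, the least eigenvalue of all these reduced Hessians is the exact bound of {\em variational convexity}, a property due to Rockafellar \cite{Ro19,Ro24}. Its positivity characterizes the {\em tilt-stable} local minimizers of \cite{PolRo98}.

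These results use the bottom of the spectrum and test the elements of the SC derivative one by one. They leave open whether the elements are related to each other at all. Can one of them be positive definite and another have two negative eigenvalues, with nothing in between? We show that this never happens. Attach to each element $L$ its curvatures $\kappa_1(L)\leq\dots\leq\kappa_n(L)$, namely the eigenvalues of the reduced Hessian followed by copies of $\infty$. Our main result, Theorem \ref{ThMain}, says that for every prox-regular function, every $k$ and every real $s$,
\[\min_L\kappa_k(L)\leq s\leq\max_L\kappa_{k+1}(L)\quad\Longrightarrow\quad\kappa_k(L)\leq s\leq\kappa_{k+1}(L)\ \mbox{ for a single }L.\]
Thus no Morse index can be skipped. The minima and maxima on the left are subject only to the obvious inequalities, so this determines all index sets that can occur. Theorem \ref{ThMeasure} adds a quantitative form: the intermediate index is carried by a part of the subgradient graph whose measure is at least a fixed multiple of the smaller of the two parts that it separates.

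For a piecewise quadratic function with continuous gradient there is an elementary reason. Hessians of neighboring pieces differ by a matrix of rank at most one, and so their eigenvalues interlace. In general there are no such pieces. Kirchheim and Preiss constructed a nonquadratic function with Lipschitzian gradient whose Hessian lies almost everywhere in a set of five matrices, no two of which differ by a matrix of rank one, see \cite{Ki03}.

The closest earlier result comes from the calculus of variations. \v{S}ver\'ak \cite{Sv92} conjectured that a function $u$ with Lipschitzian gradient and $\det\nabla^2u\geq\delta>0$ almost everywhere has a Hessian of locally constant index. He proved this for $n\leq3$ and, in every dimension, when the index $0$ occurs on a set of positive measure; see the account in \cite{GuTi25}. Guerra and Tione \cite{GuTi25} recently proved the conjecture in full. They use that the gradient is then quasiregular, hence open and discrete with a small branch set. The determinant bound is the analogue of the coherent orientation conditions of Kojima \cite{Ko80} and Robinson \cite{Rob92}. A related propagation of inertia, for definable functions with metrically regular subdifferential, is used by Ouyang and Milzarek \cite{OuMi26}. All these results concern nondegenerate situations in which the index does not change. Ours describes how the index changes when it does, and it applies to gradients that are neither open nor discrete.

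Our proof counts critical points of tilted functions by the area formula, an idea that we take from \v{S}ver\'ak \cite{Sv92}; see also Fu \cite{Fu89}. It has two further steps. First, if the index $k$ is missing in a region, then the signed number of critical points of index below $k$ does not change under small perturbations supported in that region. Second, the resulting integral identity is polynomial in a quadratic shift of the function. One of its coefficients says that the characteristic function of the set where the index is below $k$ is harmonic.

We proceed as follows. Section 2 recalls the results on which we rely. In Section 3 we define curvatures and index sets and express them through a function with Lipschitzian gradient. Section 4 treats such functions and contains the core of the argument. In Section 5 we derive the theorems for prox-regular functions and their consequences for variational convexity and tilt-stability.

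We write $\oR:=(-\infty,\infty]$. The eigenvalues of a symmetric $n\times n$ matrix $H$ are $\lambda_1(H)\leq\dots\leq\lambda_n(H)$, the number of negative ones is $\ind H$, and $\norm{H}$ is the spectral norm. The Lebesgue measure of a set $A$ is $|A|$, and $\Hn$ is the $n$-dimensional Hausdorff measure. By $C^{1,1}(\Omega)$ we mean the functions with locally Lipschitzian gradient on the open set $\Omega$. Homology is singular homology with coefficients in $\mathbb Z_2$.

\section{Preliminaries from variational analysis and Morse theory}

Let $f:\R^n\to\oR$ be lower semicontinuous (lsc), let $\partial f$ be its limiting subdifferential and let $\xba\in\partial f(\xb)$. For $\rho\in\R$ and $\epsilon>0$ put
\begin{gather*}\gph\partial_\rho f:=\{(x,x^*)\in\gph\partial f\mv f(x)<\rho\},\\
\gph\T^f_\epsilon:=\{(x,x^*)\in\gph\partial_{f(\xb)+\epsilon}f\mv\norm{x-\xb}<\epsilon,\ \norm{x^*-\xba}<\epsilon\}.\end{gather*}

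\begin{definition}
\begin{enumerate}
\item The function $f$ is {\em prox-regular} at $\xb$ for $\xba$ with parameter $r\geq0$ if, for some $\epsilon>0$,
\[f(x')\geq f(x)+\skalp{x^*,x'-x}-\tfrac r2\norm{x'-x}^2\quad\mbox{for }\norm{x'-\xb}<\epsilon,\ (x,x^*)\in\gph\T^f_\epsilon.\]
\item It is {\em variationally $s$-convex} at $\xb$ for $\xba$ if there are an open convex neighborhood $U\times V$ of $(\xb,\xba)$, a real $\rho>f(\xb)$ and an lsc function $\widehat f$ such that $\widehat f\leq f$ on $U$, the function $\widehat f-\frac s2\norm{\cdot}^2$ is convex on $U$, and
\begin{equation}\label{EqModel}
\Gamma:=\gph\partial_\rho f\cap(U\times V)=\gph\partial\widehat f\cap(U\times V),\qquad f(x)=\widehat f(x)\ \mbox{ for }(x,x^*)\in\Gamma.
\end{equation}
The supremum of these $s$ is the {\em exact bound} $\varco(f;\xb|\xba)$. If it is positive, $f$ is called {\em variationally strongly convex} at $\xb$ for $\xba$.
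\item The point $\xb$ is a {\em tilt-stable local minimizer} of $f$ if, on some closed ball around $\xb$, the minimizer of $f-\skalp{v,\cdot}$ is unique and Lipschitzian in $v$ near $0$, and equals $\xb$ for $v=0$.
\end{enumerate}
\end{definition}

A sequence $(x_j,x_j^*)\in\gph\partial f$ converges {\em $f$-attentively} to $(x,x^*)\in\gph\partial f$ if it converges and $f(x_j)\to f(x)$. Subspaces converge if their orthogonal projections do.

\begin{definition}[{\cite[Definition 3.1]{Gfr24}}]
The cone $T^f(x,x^*)$ consists of all limits of $((x_j,x_j^*)-(x,x^*))/t_j$, where $t_j\downarrow0$ and $(x_j,x_j^*)\to(x,x^*)$ $f$-attentively. Let $\OO^f$ be the set of points of $\gph\partial f$ at which this cone is an $n$-dimensional subspace. The {\em $f$-attentive SC derivative} $\Sp_f(\partial f)(\xb,\xba)$ is the set of limits of $T^f(x_j,x_j^*)$ along sequences in $\OO^f$ that converge $f$-attentively to $(\xb,\xba)$.
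\end{definition}

\begin{theorem}\label{ThKnown}
Let the lsc function $f$ be prox-regular at $\xb$ for $\xba$ with parameter $r$.
\begin{enumerate}
\item[(i)] {\rm(\cite[Theorem 1]{Ro24}, \cite[Remark 2.8]{Gfr24})} Relation \eqref{EqModel} holds for some open neighborhood $U\times V$ of $(\xb,\xba)$, some $\rho>f(\xb)$ and some $\widehat f:\R^n\to\R$ such that $\widehat f+\frac r2\norm{\cdot}^2$ is convex on $\R^n$.
\item[(ii)] {\rm(\cite[Proposition 3.5]{Gfr24})} The set $\Sp_f(\partial f)(\xb,\xba)$ is nonempty. Each of its elements has a unique representation
\begin{equation}\label{EqPW}
L=\rge(P,W):=\{(Pp,Wp)\mv p\in\R^n\},\quad P,W\mbox{ symmetric},\ P^2=P,\ W(I-P)=I-P.
\end{equation}
\item[(iii)] {\rm(\cite[Corollary 5.4]{Gfr24})} The number $\varco(f;\xb|\xba)$ is the infimum of $\skalp{p,PWPp}/\norm{Pp}^2$ over these pairs $(P,W)$ and all $p$ with $Pp\neq0$.
\item[(iv)] {\rm(\cite[Theorem 5.2]{Gfr24})} One has $\varco(f;\xb|\xba)>0$ if and only if $\xb$ is a tilt-stable local minimizer of $f-\skalp{\xba,\cdot}$.
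\end{enumerate}
\end{theorem}

For $u\in C^{1,1}(\Omega)$ let $\nabla^2u(x)$ be the derivative of $\nabla u$ at $x$. It exists almost everywhere and is symmetric wherever it exists. Let $\BH u(x)$ be the set of limits of $\nabla^2u(x_j)$ as $x_j\to x$. The mapping $\BH u$ has nonempty values, is locally bounded and has closed graph. For measurable $A\subset\Omega$ the area formula \cite[Section 3.3]{EvGa92} reads
\begin{equation}\label{EqArea}
\int_A|\det\nabla^2u|\,dx=\int_{\R^n}\#\{x\in A\mv\nabla u(x)=v\}\,dv.
\end{equation}
In particular, $\nabla u$ maps null sets to null sets, and it also maps the set where $\nabla^2u$ is singular to a null set.

From Morse theory we need only the second deformation lemma. For $g\in C^1(\R^n)$ put $X_a(g):=\{x\mv g(x)\leq a\}$, and let $X_a^-(g)$ be this set with the critical points of value $a$ removed.

\begin{theorem}[{\cite[Chapter I, Theorem 3.2]{Ch93}}]\label{ThDeform}
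Let $g\in C^1(\R^n)$ have compact sublevel sets and finitely many critical points. If $a<b$ and the open interval $(a,b)$ contains no critical value, then $X_a(g)$ is a strong deformation retract of $X_b^-(g)$.
\end{theorem}

\section{Curvatures and Morse indices of the SC derivative}

If $L$ has the form \eqref{EqPW}, then $W$ leaves the range of $P$ invariant and is the identity on its orthogonal complement. We call the restriction of $W$ to the range of $P$ the {\em reduced Hessian} of $L$.

\begin{definition}\label{DefIndex}
The {\em curvatures} $\kappa_1(L)\leq\dots\leq\kappa_n(L)$ of $L=\rge(P,W)$ are the eigenvalues of its reduced Hessian, followed by $n-\rank P$ copies of $\infty$. We put $\kappa_0(L):=-\infty$ and $\kappa_{n+1}(L):=\infty$. For $s\in\R$ the {\em index sets at level $s$} are
\begin{gather*}\Ind_s(L):=\{k\in\{0,\dots,n\}\mv\kappa_k(L)\leq s\leq\kappa_{k+1}(L)\},\\
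\Ind_s(f;\xb|\xba):=\bigcup\{\Ind_s(L)\mv L\in\Sp_f(\partial f)(\xb,\xba)\}.\end{gather*}
For $k=0,\dots,n+1$, the {\em exact curvature bounds} $\alpha_k$ and $\beta_k$ of $f$ at $\xb$ for $\xba$ are the infimum and the supremum of $\kappa_k$ over $\Sp_f(\partial f)(\xb,\xba)$.
\end{definition}

The set $\Ind_s(L)$ consists of the integers from the number of negative to the number of nonpositive eigenvalues of $W-sP$. It equals $\{\ind(W-sP)\}$ if this matrix is nonsingular. Theorem \ref{ThKnown}(iii) says that
\begin{equation}\label{EqAlpha1}\alpha_1=\varco(f;\xb|\xba).\end{equation}

We now pass to a function with Lipschitzian gradient by the usual Minty parametrization, cf.\ \cite{PolRo96,GfrOut22}. Let $f$, $r$, $\widehat f$ and $\Gamma$ be as in Theorem \ref{ThKnown}(i) and fix $\mu>r$. Put
\[\psi:=\big(\widehat f+\tfrac\mu2\norm{\cdot}^2\big)^*,\qquad\pi(z):=(\nabla\psi(z),z-\mu\nabla\psi(z)),\qquad\zb:=\xba+\mu\xb.\]
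As the conjugate of a strongly convex function, $\psi$ is finite and convex and has a Lipschitzian gradient. Further put
\[L_B:=\{(Bp,p-\mu Bp)\mv p\in\R^n\},\qquad\vartheta(\kappa):=-\frac1{\kappa+\mu},\quad\vartheta(\infty):=0.\]
The function $\vartheta$ is an increasing homeomorphism of $(-\mu,\infty]$ onto $(-\infty,0]$.

\begin{proposition}\label{PropMinty}
The mapping $\pi$ is a bi-Lipschitzian bijection of an open neighborhood $\Omega$ of $\zb$ onto $\Gamma$, with $\pi(\zb)=(\xb,\xba)$. Moreover:
\begin{enumerate}
\item[(i)] For $z\in\Omega$ we have $\pi(z)\in\OO^f$ if and only if $B=\nabla^2\psi(z)$ exists, and then $T^f(\pi(z))=L_B$.
\item[(ii)] For $z\in\Omega$ we have $\Sp_f(\partial f)(\pi(z))=\{L_B\mv B\in\BH\psi(z)\}$.
\item[(iii)] If $B$ is symmetric and positive semidefinite, then $L_B$ has the form \eqref{EqPW} and $\vartheta(\kappa_i(L_B))=\lambda_i(-B)$ for $i=1,\dots,n$.
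\end{enumerate}
In particular, the bounds $\alpha_k$ and $\beta_k$ are attained.
\end{proposition}
\begin{proof}
We have $x=\nabla\psi(z)$ exactly when $z-\mu x\in\partial\widehat f(x)$. So $\pi$ is a Lipschitzian bijection of $\R^n$ onto $\gph\partial\widehat f$ with inverse $(x,x^*)\mapsto x^*+\mu x$, and we take $\Omega:=\pi^{-1}(U\times V)$. Since $\widehat f$ is continuous, \eqref{EqModel} shows that a sequence in $\gph\partial f$ converges $f$-attentively to a point of $\Gamma$ if and only if it converges to that point and eventually lies in $\Gamma$.

ad (i): By the last observation, $T^f(\pi(z))$ is the ordinary tangent cone to $\Gamma$. It is therefore the image of the tangent cone $T$ to $\gph\nabla\psi$ at $(z,\nabla\psi(z))$ under the isomorphism $(p,q)\mapsto(q,p-\mu q)$. If $B=\nabla^2\psi(z)$ exists, then $T=\gph B$. Conversely, let $T$ be an $n$-dimensional subspace. By Lipschitz continuity it contains no vector $(0,q)$ with $q\neq0$, so $T=\gph B$ for some matrix $B$. For unit vectors $p_j$ and $t_j\downarrow0$, the pairs $(p_j,(\nabla\psi(z+t_jp_j)-\nabla\psi(z))/t_j)$ are bounded and have all their cluster points in $\gph B$. This means that $B=\nabla^2\psi(z)$.

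ad (ii): This follows from (i), because the matrices $\nabla^2\psi$ are bounded and $B\mapsto L_B$ is continuous.

ad (iii): Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $B$ with eigenvalues $b_1\geq\dots\geq b_n\geq0$. Then $L_B$ is spanned by the vectors $(e_i,(1/b_i-\mu)e_i)$ with $b_i>0$ and $(0,e_i)$ with $b_i=0$. So \eqref{EqPW} holds with the projection $P$ onto the range of $B$, and $\kappa_i(L_B)=1/b_i-\mu$, where $1/0=\infty$.
\end{proof}

The next statement explains the way in which singular reduced Hessians are counted. Call $x$ a {\em nondegenerate critical point of index $k$} of an lsc function $h$ if $(x,0)\in\OO^h$ and $T^h(x,0)$ has the form \eqref{EqPW} with $W$ nonsingular and $\ind W=k$.

\begin{proposition}\label{PropPerturb}
Let the lsc function $f$ be prox-regular at $\xb$ for $0$ and let $k\in\{0,\dots,n\}$. Then $k\in\Ind_0(f;\xb|0)$ if and only if there are quadratic polynomials $q_j$ with coefficients tending to $0$ and nondegenerate critical points $x_j$ of index $k$ of $f+q_j$ such that $x_j\to\xb$ and $f(x_j)\to f(\xb)$.
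\end{proposition}
\begin{proof}
Let $q$ be a quadratic polynomial with Hessian $A$. The affine bijection $(x,x^*)\mapsto(x,x^*+\nabla q(x))$ maps $\gph\partial f$ onto $\gph\partial(f+q)$ and respects attentive convergence. It turns a tangent space $\rge(P,W)$ into $\rge(P,W+PAP)$, cf.\ \cite[Section 3]{Gfr24}. So it changes each finite curvature by at most $\norm{A}$.

Suppose that $q_j$ and $x_j$ exist. The points $(x_j,-\nabla q_j(x_j))$ lie in $\OO^f$ and converge $f$-attentively to $(\xb,0)$. For large $j$ their tangent spaces have the form $L_{B_j}$, with $\kappa_k(L_{B_j})\leq\norm{\nabla^2q_j}$ and $\kappa_{k+1}(L_{B_j})\geq-\norm{\nabla^2q_j}$. By Proposition \ref{PropMinty}, a cluster point $B$ of $(B_j)$ gives an element $L_B$ of the SC derivative with $k\in\Ind_0(L_B)$.

Conversely, let $k\in\Ind_0(f;\xb|0)$. By Proposition \ref{PropMinty} there are $(x_j,x_j^*)\in\OO^f$ converging $f$-attentively to $(\xb,0)$ and positive numbers $\tau_j\to0$ such that the tangent spaces satisfy $\kappa_k<\tau_j$ and $\kappa_{k+1}>-\tau_j$. Let $A_j$ be $-\tau_jI$ on the span of orthonormal eigenvectors for the first $k$ curvatures, and $\tau_jI$ on the orthogonal complement. Then $q_j:=-\skalp{x_j^*,\cdot-x_j}+\frac12\skalp{A_j(\cdot-x_j),\cdot-x_j}$ has the required properties.
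\end{proof}

\section{On index gaps for functions with Lipschitzian gradient}

We call $g\in C^{1,1}(\R^n)$ {\em admissible} if $g-\frac12\norm{\cdot}^2$ coincides with an affine function outside a compact set. If $u\in C^{1,1}(\Omega)$ and $K\subset\Omega$ is compact, then some admissible function agrees with $u$ near $K$. Indeed, one can take $\chi u+\frac12(1-\chi)\norm{\cdot}^2$ with a smooth cutoff function $\chi$.

A {\em Morse function} will be an admissible $g$ such that $\nabla^2g(p)$ exists and is nonsingular at every critical point $p$. Its critical points are isolated and form a compact set, so there are finitely many. Let $N_j(g)$ be the number of those with $\ind\nabla^2g(p)=j$, and put
\[\nu_m(g):=(-1)^m+\sum_{j=0}^{m-1}(-1)^{m-1-j}N_j(g),\qquad m=1,\dots,n.\]
Let $p$ be a critical point, and let $Y$ be the span of the eigenvectors of $H=\nabla^2g(p)$ with negative eigenvalues. A set $D=p+\{y\in Y\mv-\skalp{Hy,y}\leq\epsilon^2\}$ with $\epsilon>0$ is a {\em descending disc} at $p$ if $g<g(p)$ on $D\setminus\{p\}$. Its relative boundary is denoted by $\partial D$. Finally, for a critical value $a$ put
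\[Z_m(g,a):=\ker\big(H_{m-1}(X_a^-(g))\to H_{m-1}(X_a(g))\big).\]

Three lemmas prepare the main theorem of this section. The first is classical for smooth functions, and we check that it holds at the present regularity.

\begin{lemma}\label{LemMorse}
Let $g$ be a Morse function and $m\in\{1,\dots,n\}$.
\begin{enumerate}
\item[(i)] Every critical point has arbitrarily small descending discs. If one descending disc is chosen at each critical point of index $m$ and value $a$, then the classes of their boundaries span $Z_m(g,a)$.
\item[(ii)] For $b<b'$, the kernel of $H_{m-1}(X_b(g))\to H_{m-1}(X_{b'}(g))$ has dimension at most $\sum_{b<a\leq b'}\dim Z_m(g,a)$.
\item[(iii)] $\nu_m(g)=\sum_a\dim Z_m(g,a)$. In particular, $\nu_m(g)\geq0$.
\end{enumerate}
Both sums run over critical values of $g$.
\end{lemma}
\begin{proof}
We omit $g$ from the notation for the sublevel sets.

ad (i): Let $p$ be a critical point of value $a$. In suitable affine coordinates $(y,z)$ centered at $p$, with $y$ ranging over $Y$, we have
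\[g(y,z)=a+\tfrac12(\norm{z}^2-\norm{y}^2)+o(\norm{y}^2+\norm{z}^2),\qquad\nabla_zg(y,z)=z+o(\norm{y}+\norm{z}).\]
Let $U:=\{\norm{y}\leq\epsilon,\ \norm{z}\leq\epsilon\}$ with $\epsilon$ small. On $U\setminus\{p\}$ we then have
\[g(y,z)<a\ \mbox{ if }2\norm{z}\leq\norm{y},\qquad\skalp{\nabla_zg(y,z),z}>0\ \mbox{ if }2\norm{z}\geq\norm{y}.\]
Thus $D:=U\cap\{z=0\}$ is a descending disc. Also $g(0,z)>a$ for $z\neq0$, so $y\neq0$ at all points of $X_a\cap U$ other than $p$. For such a point, as $t$ decreases from $1$ to $0$, the value $g(y,tz)$ decreases until $2t\norm{z}\leq\norm{y}$ and is less than $a$ from then on. Hence $(y,z)\mapsto(y,tz)$ is a deformation retraction of the pair $(X_a\cap U,(X_a\cap U)\setminus\{p\})$ onto $(D,D\setminus\{p\})$.

By excision, $H_j(X_a,X_a^-)$ therefore has a basis consisting of one small descending disc for each critical point of index $j$ and value $a$. Any two descending discs at the same point define the same class, since they differ by an annulus in $\{g<a\}$. By the exact sequence of the pair $(X_a,X_a^-)$, the space $Z_m(g,a)$ is the image of $H_m(X_a,X_a^-)$ under the boundary map. This proves (i).

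ad (ii): By Theorem \ref{ThDeform}, the map in question is a composition of isomorphisms and of the maps induced by $X_a^-\subset X_a$ for the critical values $a\in(b,b']$. The dimension of the kernel is subadditive under composition.

ad (iii): Let $a_1<\dots<a_l$ be the critical values and consider
\[\emptyset=X_{a_1}^-\subset X_{a_1}\subset X_{a_2}^-\subset\dots\subset X_{a_l}\subset\R^n.\]
By Theorem \ref{ThDeform}, the inclusions $X_{a_i}\subset X^-_{a_{i+1}}$ induce isomorphisms in homology. So do the inclusions $X_{a_l}\subset X_b$ for $b>a_l$, and hence $X_{a_l}\subset\R^n$ does too. By induction all the numbers $b_j(\cdot):=\dim H_j(\cdot)$ along the chain are finite. Let $N_j(g,a)$ count the critical points of index $j$ and value $a$. The exact sequence
\[0\to Z_m(g,a)\to H_{m-1}(X_a^-)\to H_{m-1}(X_a)\to H_{m-1}(X_a,X_a^-)\to\dots\to H_0(X_a,X_a^-)\to0\]
gives
\[\dim Z_m(g,a)=\sum_{j=0}^{m-1}(-1)^{m-1-j}\big(N_j(g,a)-b_j(X_a)+b_j(X_a^-)\big).\]
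When we sum over $a$, the Betti numbers telescope to those of $\R^n$, and (iii) follows.
\end{proof}

We say that $\eta>0$ is an {\em $m$-margin} of the Morse function $g$ if the following two conditions hold:
\begin{enumerate}
\item[(a)] any two distinct values of $g$ at critical points of index $m$ differ by at least $3\eta$;
\item[(b)] every critical point $p$ of index $m$ has a descending disc $D$ with $g\leq g(p)-3\eta$ on $\partial D$.
\end{enumerate}
Every Morse function has an $m$-margin, and the discs can be taken in any open set that contains the critical points of index $m$. The next lemma is a variant of the stability theorem for persistence diagrams \cite{CoEdHa07}. What matters for us is that a margin does not depend on the critical points of any other index.

\begin{lemma}\label{LemMargin}
Let $g$ and $h$ be Morse functions, and let $\eta$ be an $m$-margin of $g$. If $\sup|g-h|\leq\eta$, then $\nu_m(h)\geq\nu_m(g)$.
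\end{lemma}
\begin{proof}
Let $a$ be the value of $g$ at some critical point of index $m$. Take the discs from (b) at all critical points of index $m$ and value $a$. Their boundaries lie in the first set of the chain
\[X_{a-3\eta}(g)\subset X_{a-2\eta}(h)\subset X_a^-(g).\]
Let $Z$ be the subspace of $H_{m-1}(X_{a-2\eta}(h))$ spanned by these boundaries. By Lemma \ref{LemMorse}(i), the second inclusion maps $Z$ onto $Z_m(g,a)$. The discs themselves lie in $X_a(g)\subset X_{a+\eta}(h)$, so $Z$ is mapped to zero in $H_{m-1}(X_{a+\eta}(h))$. Lemma \ref{LemMorse}(ii), applied to $h$, yields
\[\dim Z_m(g,a)\leq\dim Z\leq\sum_{a-2\eta<a'\leq a+\eta}\dim Z_m(h,a').\]
By (a), the intervals $(a-2\eta,a+\eta]$ are pairwise disjoint. At the remaining critical values of $g$ we have $Z_m(g,a)=\{0\}$. Summing and using Lemma \ref{LemMorse}(iii) completes the proof.
\end{proof}

Next we average over tilts. Write $g_v:=g-\skalp{v,\cdot}$. Let $g$ be admissible and let $N$ be a null set. By \eqref{EqArea}, for almost every $v$ the function $g_v$ is a Morse function with no critical point in $N$. For symmetric matrices $H$ define
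\[F_j(H):=\begin{cases}|\det H|&\mbox{if }\ind H=j,\\0&\mbox{otherwise,}\end{cases}\qquad
\Phi_m(H):=\begin{cases}(-1)^{m-1}\det H&\mbox{if }\ind H<m,\\0&\mbox{otherwise.}\end{cases}\]
Then $\Phi_m=\sum_{j<m}(-1)^{m-1-j}F_j$, and in particular
\begin{equation}\label{EqPhiSum}\Phi_m+\Phi_{m+1}=F_m.\end{equation}
These functions are continuous and bounded in absolute value by $\norm{H}^n$. The $F_j$ are the quasiconvex integrands of \v{S}ver\'ak \cite{Sv92}. Part (ii) of the next lemma is the counterpart of his theorem for the strong Morse inequalities. For another use of Morse relations in quasiconvexity, see \cite{Gu26}.

\begin{lemma}\label{LemAverage}
Let $m\in\{1,\dots,n\}$.
\begin{enumerate}
\item[(i)] If the admissible functions $g$ and $h$ agree outside a compact set $K$, then
\[\int_{\R^n}\big(\nu_m(h_v)-\nu_m(g_v)\big)\,dv=\int_K\big(\Phi_m(\nabla^2h)-\Phi_m(\nabla^2g)\big)\,dx.\]
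\item[(ii)] Let the functions $u_j$ have $\ell$-Lipschitzian gradients on an open cube $Q$, and let $u_j\to u$ and $\nabla u_j\to\nabla u$ uniformly. Then $\liminf_j\int_Q\Phi_m(\nabla^2u_j)\,dx\geq\int_Q\Phi_m(\nabla^2u)\,dx$.
\end{enumerate}
\end{lemma}
\begin{proof}
ad (i): The critical points outside $K$ cancel in $\nu_m(h_v)-\nu_m(g_v)$. For those in $K$, apply \eqref{EqArea} to the sets $\{x\in K\mv\ind\nabla^2g(x)=j\}$ and to the corresponding sets for $h$.

ad (ii): Let $Q'$ be a smaller concentric open cube. Let $\theta:\R^n\to[0,1]$ be smooth, with $\theta=1$ on $Q'$ and $K:=\supp\theta\subset Q$. Choose an admissible $g$ that agrees with $u$ near $K$, and put $h^j:=g+\theta(u_j-u)$. For almost every $v$, all the functions $g_v$ and $h^j_v$ are Morse functions. Since $h^j\to g$ uniformly, Lemma \ref{LemMargin} gives $\liminf_j\nu_m(h^j_v)\geq\nu_m(g_v)$ for these $v$.

Let $V$ be a ball containing $\nabla g(K)$ and all the sets $\nabla h^j(K)$. For $v\notin V$ the two counts agree. On $V$ we have $\nu_m(h_v^j)\geq0$, and $v\mapsto\nu_m(g_v)$ is integrable by \eqref{EqArea}, because $(\nabla g)^{-1}(V)$ is bounded. Fatou's lemma and (i) give
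\[\liminf_j\int_K\big(\Phi_m(\nabla^2h^j)-\Phi_m(\nabla^2u)\big)\,dx\geq0.\]
Almost everywhere on $K$ we have $\nabla^2h^j=\theta\nabla^2u_j+(1-\theta)\nabla^2u+o(1)$ with a uniform error term, and $h^j=u_j$ on $Q'$. Hence
\[\liminf_j\int_Q\big(\Phi_m(\nabla^2u_j)-\Phi_m(\nabla^2u)\big)\,dx\geq-4\ell^n|Q\setminus Q'|.\]
Now let $Q'$ exhaust $Q$.
\end{proof}

\begin{theorem}\label{ThGap}
Let $1\leq k\leq n-1$ and $c>0$, and consider the disjoint sets of symmetric matrices
\[\K^<:=\{H\mv\lambda_k(H)\geq c\},\qquad\K^>:=\{H\mv\lambda_{k+1}(H)\leq-c\}.\]
For $u\in C^{1,1}(\Omega)$, let $E^<$ and $E^>$ be the sets where $\nabla^2u$ exists and lies in $\K^<$ and $\K^>$, respectively. Let $G:=\Omega\setminus(E^<\cup E^>)$.
\begin{enumerate}
\item[(i)] If $\Omega$ is connected and $|G|=0$, then $|E^<|=0$ or $|E^>|=0$.
\item[(ii)] If $\Omega$ is an open cube and $\nabla u$ is $\ell$-Lipschitzian, then
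\[\min\{|E^<|,|E^>|\}\leq\gamma\,|G|,\]
with a constant $\gamma$ that depends only on $n$ and $\ell/c$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following fact repeatedly. If $A$ is symmetric and $\norm{A}<c$, then $\ind(H+A)<k$ for $H\in\K^<$ and $\ind(H+A)>k$ for $H\in\K^>$.

ad (i): Let $\zeta$ be smooth, with compact support $K\subset\Omega$ and $\norm{\nabla^2\zeta}\leq c/2$, and let $|s|<c/2$. Choose an admissible $g$ that agrees with $u+\frac s2\norm{\cdot}^2$ near $K$, and put $g^t:=g+t\zeta$. For almost every $v$, all the functions $g^t_v$ with rational $t\in[0,1]$ are Morse functions with no critical point in $G$. Fix such a $v$.

On $K\setminus G$ we have $\nabla^2g^t_v=\nabla^2u+sI+t\nabla^2\zeta$, and the index of this matrix is not $k$. So all critical points of index $k$ lie in the open set $\R^n\setminus K$, where the functions $g_v^t$ coincide. These functions thus have the same critical points of index $k$, with the same values. Taking the descending discs in $\R^n\setminus K$, we find one number $\eta$ that is a $k$-margin for all of them. Lemma \ref{LemMargin}, applied in both directions, gives $\nu_k(g^t_v)=\nu_k(g_v^{t'})$ for rational $t,t'\in[0,1]$ with $|t-t'|\sup|\zeta|\leq\eta$. After finitely many steps we obtain $\nu_k(g_v^1)=\nu_k(g_v^0)$.

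By Lemma \ref{LemAverage}(i) and the definition of $\Phi_k$, it follows that
\[\int_{E^<\cap K}\big(\det(\nabla^2u+\nabla^2\zeta+sI)-\det(\nabla^2u+sI)\big)\,dx=0\qquad\mbox{for }|s|<c/2.\]
The left-hand side is a polynomial in $s$, so all its coefficients vanish. The coefficient of $s^{n-1}$ in $\det(H+sI)$ is the trace of $H$. Therefore
\[\int_{E^<}\Delta\zeta\,dx=0.\]
By linearity this holds for every smooth $\zeta$ with compact support in $\Omega$. By Weyl's lemma, the characteristic function of $E^<$ agrees almost everywhere with a harmonic function. That function is continuous with values in $\{0,1\}$, so it is constant on $\Omega$.

ad (ii): We may assume $c=1$. Put $\theta:=2^{-n-2}$. We first show that there is $\delta\in(0,\frac12]$, depending only on $n$ and $\ell$, such that for every open cube $Q\subset\Omega$
\begin{equation}\label{EqDichotomy}
|G\cap Q|\leq\delta|Q|\quad\Longrightarrow\quad\min\{|E^<\cap Q|,|E^>\cap Q|\}\leq\theta|Q|.
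\end{equation}
Suppose not. After rescaling, we obtain for some $k$ functions $u_j$ with $\ell$-Lipschitzian gradients on the unit cube $Q$, whose sets satisfy $|G_j|\to0$, $|E_j^<|>\theta$ and $|E_j^>|>\theta$. Subtracting affine functions and passing to a subsequence, we may assume that $u_j\to w$ and $\nabla u_j\to\nabla w$ uniformly.

Let $A$ be symmetric with $\norm{A}<1$. Then $\int_QF_k(\nabla^2u_j+A)\,dx\leq(\ell+1)^n|G_j|\to0$. Apply Lemma \ref{LemAverage}(ii) to $u_j+\frac12\skalp{A\cdot,\cdot}$, once with $m=k$ and once with $m=k+1$. By \eqref{EqPhiSum}, the sum of the two sequences of integrals tends to $0$, while the sum of their two lower bounds is $\int_QF_k(\nabla^2w+A)\,dx\geq0$. Consequently
\begin{equation}\label{EqLimit}
\int_QF_k(\nabla^2w+A)\,dx=0,\qquad\lim_j\int_Q\Phi_k(\nabla^2u_j+A)\,dx=\int_Q\Phi_k(\nabla^2w+A)\,dx.
\end{equation}
Use the first identity for a countable dense set of matrices $A$. By continuity of $F_k$, for almost every $x$ no matrix at distance less than $1$ from $\nabla^2w(x)$ is nonsingular of index $k$. This forces $\nabla^2w(x)\in\K^<\cup\K^>$. Otherwise we could choose $\tau$ with $\max\{\lambda_k,-\lambda_{k+1},0\}<\tau<1$, lower the first $k$ eigenvalues by $\tau$ and raise the others by $\tau$.

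By (i), the set $E$ where $\nabla^2w\in\K^<$ has measure $0$ or $1$. Since $|G_j|\to0$, the second identity in \eqref{EqLimit} with $A=sI$ gives
\[\lim_j\int_{E_j^<}\det(\nabla^2u_j+sI)\,dx=\int_E\det(\nabla^2w+sI)\,dx\qquad\mbox{for }|s|<1.\]
These are polynomials in $s$ of degree at most $n$, so their coefficients converge. The coefficient of $s^n$ yields $|E_j^<|\to|E|\in\{0,1\}$. This contradicts $\theta<|E_j^<|<1-\theta$ and proves \eqref{EqDichotomy}.

Now we prove the estimate with $\gamma:=1/\delta$. It is clear if $|G|>\delta|\Omega|$. Otherwise, by \eqref{EqDichotomy}, one of the sets $E^<$ and $E^>$ has measure at most $\theta|\Omega|$. Call it $E'$ and call the other one $E''$. Let $Q_i$ be the maximal dyadic subcubes of $\Omega$ with $|E'\cap Q_i|>\theta|Q_i|$. They are disjoint, and by the Lebesgue density theorem they cover $E'$ up to a null set. By maximality, $|E'\cap Q_i|\leq2^n\theta|Q_i|=\frac14|Q_i|$. If we had $|G\cap Q_i|\leq\delta|Q_i|$, then \eqref{EqDichotomy} would give $|E''\cap Q_i|\leq\theta|Q_i|$. This is impossible, because $\frac14+\theta+\delta<1$. Hence
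\[|E'|\leq\sum_i|Q_i|\leq\frac1\delta\sum_i|G\cap Q_i|\leq\frac{|G|}\delta.\qedhere\]
\end{proof}

\begin{remark}
Part (i) contains \cite[Theorem 1.1]{GuTi25}. Indeed, let $\det\nabla^2u\geq\delta>0$ and $\norm{\nabla^2u}\leq\ell$ almost everywhere. Then the index is even and all eigenvalues have absolute value at least $c:=\delta/\ell^{n-1}$. So (i) applies to every odd $k\leq n-1$, and the index is constant. Negative determinants are treated with even $k$. We do not recover the extension to quasiregular gradients in \cite[Theorem 1.3]{GuTi25}.

For $n=2$ the hypothesis of (i) implies $\det\nabla^2u\geq c^2$, so (i) is then \v{S}ver\'ak's result. For $n\geq3$ it allows singular Hessians and both signs of the determinant. Part (ii) is a transition layer estimate in the sense of Ball and James \cite{BaJa15}. The passage from a rigidity statement to such an estimate by compactness and covering follows their pattern. It gives no explicit value of $\gamma$.
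\end{remark}

\begin{remark}
Neither the uniform gap nor the gradient structure can be dropped.
\begin{enumerate}
\item For $u(x)=x_1^3(1+x_2^2)$ we have $\det\nabla^2u=12x_1^4(1-2x_2^2)$. Near the origin, the Hessian is positive definite for $x_1>0$ and negative definite for $x_1<0$. A similar example is given in \cite[Remark 1.2]{GuTi25}.
\item Fill the half-plane $\{x_1<0\}\subset\R^2$, up to a null set, with disjoint open balls of the $1$-norm. On the ball with center $p$ and radius $\rho$ put $\omega(x):=4(\rho-\norm{x-p}_1)$, and put $\omega:=0$ elsewhere. The mapping
\[(x_1,x_2,x_3)\mapsto\big(\max\{x_1,-2x_1\},\ x_2,\ x_3+\omega(x_1,x_2)\big)\]
is Lipschitzian. Its Jacobian is $I$ for $x_1>0$. For almost every $x$ with $x_1<0$, the symmetric part of the Jacobian is one of the matrices
\[\begin{pmatrix}-2&0&a\\0&1&b\\a&b&1\end{pmatrix},\qquad a,b\in\{-2,2\}.\]
They have determinant $2$ and trace $0$, hence index $2$. So the index $1$ is skipped.
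\end{enumerate}
\end{remark}

\section{Point-based description of the index sets and variational strong convexity}

The SC derivative is built from all points of $\OO^f$, whereas Theorem \ref{ThGap} ignores null sets. The following simple case of Jensen's lemma \cite{Je88} bridges this difference.

\begin{lemma}\label{LemJensen}
Let $u\in C^{1,1}(\Omega)$, let $z\in\Omega$ and let $N$ be a null set. Suppose that the symmetric matrix $A$ satisfies
\[u(z+p)\geq u(z)+\skalp{\nabla u(z),p}+\tfrac12\skalp{Ap,p}+o(\norm{p}^2).\]
Then for every $\tau>0$ there are points $z'\notin N$ arbitrarily close to $z$ at which $\nabla^2u(z')$ exists and $\nabla^2u(z')-A+\tau I$ is positive semidefinite.
\end{lemma}
\begin{proof}
We may assume that $N$ contains all points where $\nabla^2u$ does not exist. Put
\[w(z'):=u(z')-\skalp{\nabla u(z),z'-z}-\tfrac12\skalp{(A-\tau I)(z'-z),z'-z}.\]
Then $z$ is the only minimizer of $w$ on a small closed ball around $z$. As $v\to0$, the minimizers $z'$ of $w-\skalp{v,\cdot}$ on this ball tend to $z$. So for small $v$ they are interior points and satisfy $\nabla w(z')=v$. If $v$ lies outside the null set $\nabla w(N\cap\Omega)$, then $z'\notin N$, and $\nabla^2w(z')$ is positive semidefinite.
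\end{proof}

We come to the main result.

\begin{theorem}\label{ThMain}
\begin{enumerate}
\item[(i)] Let the lsc function $f:\R^n\to\oR$ be prox-regular at $\xb$ for $\xba$. Then for every $s\in\R$
\begin{equation}\label{EqMain}
\Ind_s(f;\xb|\xba)=\{k\in\{0,\dots,n\}\mv\alpha_k\leq s\leq\beta_{k+1}\}.
\end{equation}
In particular, $\Ind_s(f;\xb|\xba)$ is a nonempty set of consecutive integers.
\item[(ii)] Any numbers $\alpha_1\leq\dots\leq\alpha_n$ and $\beta_1\leq\dots\leq\beta_n$ in $\oR$ with $\alpha_k\leq\beta_k$ for all $k$ are the exact curvature bounds of some prox-regular function.
\end{enumerate}
\end{theorem}
\begin{proof}
ad (i): The inclusion ``$\subset$'' is clear. Let $\alpha_k\leq s\leq\beta_{k+1}$. The bounds are attained, so the SC derivative contains subspaces $L'$ and $L''$ with
\begin{equation}\label{EqTwo}\kappa_k(L')\leq s\leq\kappa_{k+1}(L'').\end{equation}
If $k=0$, then $k\in\Ind_s(L'')$. If $k=n$, then $k\in\Ind_s(L')$. So let $1\leq k\leq n-1$, and suppose that $k\notin\Ind_s(f;\xb|\xba)$.

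Apply Proposition \ref{PropMinty} with $\mu>\max\{r,-s\}$ and put
\begin{equation}\label{EqU}u:=-\psi-\tfrac12\vartheta(s)\norm{\cdot}^2.\end{equation}
The matrices $H\in\BH u(\zb)$ correspond to the subspaces $L\in\Sp_f(\partial f)(\xb,\xba)$, and $\lambda_i(H)=\vartheta(\kappa_i(L))-\vartheta(s)$ has the sign of $\kappa_i(L)-s$. By our assumption, the continuous function $\max\{\lambda_k,-\lambda_{k+1}\}$ is positive on the compact set $\BH u(\zb)$. Hence there are $c>0$ and an open ball $\Omega'$ around $\zb$ such that, in the notation of Theorem \ref{ThGap}, $\nabla^2u\in\K^<\cup\K^>$ wherever it exists in $\Omega'$. By Theorem \ref{ThGap}(i), one of the two alternatives holds outside a null set $N\subset\Omega'$.

Suppose first that $\lambda_{k+1}(\nabla^2u)\leq-c$ on $\Omega'\setminus N$. Let $z\in\Omega'$ be any point where $A=\nabla^2u(z)$ exists. Lemma \ref{LemJensen} and the monotonicity of eigenvalues give $\lambda_{k+1}(A)\leq-c+\tau$ for all $\tau>0$. So $\lambda_{k+1}\leq-c$ on $\BH u(\zb)$. Then $\kappa_{k+1}(L'')<s$, which contradicts \eqref{EqTwo}.

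In the other case, $\lambda_k(\nabla^2u)\geq c$ on $\Omega'\setminus N$. Applying Lemma \ref{LemJensen} to $-u$, we get $\lambda_k\geq c$ on $\BH u(\zb)$ in the same way. Then $\kappa_k(L')>s$, which again contradicts \eqref{EqTwo}.

This proves \eqref{EqMain}. The last assertion follows because the SC derivative is nonempty and $\alpha_k$, $\beta_k$ are nondecreasing in $k$.

ad (ii): With the convention $\infty\cdot0=0$, put
\[f(x):=\frac12\sum_{i=1}^n\big(\alpha_i\min\{x_i,0\}^2+\beta_i\max\{x_i,0\}^2\big).\]
This function is lsc and continuous on its domain, and it becomes convex after adding a multiple of $\norm{\cdot}^2$. So it is prox-regular. The graph of $\partial f$ is a product of $n$ plane curves. The $i$-th curve consists of two rays from the origin with slopes $\alpha_i$ and $\beta_i$. Hence the curvatures of the subspaces in $\Sp_f(\partial f)(0,0)$ are obtained by choosing $\alpha_i$ or $\beta_i$ for each $i$ and sorting. The $k$-th of them lies between $\alpha_k$ and $\beta_k$, and both values occur.
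\end{proof}

\begin{remark}
By Proposition \ref{PropPerturb}, the theorem can be read as a statement about perturbations of a critical point. If arbitrarily small quadratic perturbations produce nearby nondegenerate critical points of indices $i$ and $j$, then they also produce such points of every index between $i$ and $j$.

Prox-regularity cannot be omitted. On $\R^3$, let $f(x)=\frac12(x_3^2-x_1^2-x_2^2)$ on the union of the plane $\{x_3=0\}$ and the $x_3$-axis, and let $f=\infty$ elsewhere. Then $\gph\partial f$ is the union of two subspaces, with curvatures $(-1,-1,\infty)$ and $(1,\infty,\infty)$. So $\Ind_0(f;0|0)=\{0,2\}$.
\end{remark}

The intermediate indices are not confined to exceptional parts of the graph. To state this, we regard the curvatures of $T^f(x,x^*)$ as functions of $(x,x^*)\in\OO^f\cap\Gamma$. By Proposition \ref{PropMinty} they are defined $\Hn$-almost everywhere on $\Gamma$. For a condition $\mathcal C$ on the curvatures, let $m_\epsilon(\mathcal C)$ be the $\Hn$-measure of the set of points of $\OO^f\cap\gph\T^f_\epsilon$ at which $\mathcal C$ holds.

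\begin{theorem}\label{ThMeasure}
Let the lsc function $f$ be prox-regular at $\xb$ for $\xba$, let $1\leq k\leq n-1$, and let $s<s'$ be real numbers. Then there is a constant $C\geq1$ such that for all sufficiently small $\epsilon>0$
\[\min\big\{m_\epsilon(\kappa_k\geq s'),\ m_\epsilon(\kappa_{k+1}\leq s)\big\}\leq C\,m_{C\epsilon}(\kappa_k<s'\mbox{ and }\kappa_{k+1}>s).\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{PropMinty} with $\mu>\max\{r,-s\}$. Put $u:=-\psi-\frac14(\vartheta(s)+\vartheta(s'))\norm{\cdot}^2$ and $c:=\frac12(\vartheta(s')-\vartheta(s))$. Then $\nabla^2u(z)\in\K^<$ means that $\kappa_k\geq s'$ at $\pi(z)$, and $\nabla^2u(z)\in\K^>$ means that $\kappa_{k+1}\leq s$ at $\pi(z)$.

Let $Q_\epsilon$ be the open cube with center $\zb$ and side length $2(1+\mu)\epsilon$. We have $\pi^{-1}(x,x^*)=x^*+\mu x$, and both $\pi$ and $\widehat f$ are locally Lipschitzian. So there is $C_1\geq1$ such that
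\[\gph\T^f_\epsilon\subset\pi(Q_\epsilon)\subset\gph\T^f_{C_1\epsilon}\subset\Gamma\]
for all small $\epsilon$. The bi-Lipschitzian mapping $\pi$ changes $\Hn$ by bounded factors. The assertion therefore follows from Theorem \ref{ThGap}(ii), applied on $Q_\epsilon$.
\end{proof}

We now return to variational convexity. By \eqref{EqAlpha1}, the test in \cite{Gfr24} asks that all positive indices be absent. It turns out that, given one positive semidefinite element, only the first of them has to be excluded.

\begin{theorem}\label{ThVarConv}
Let the lsc function $f$ be prox-regular at $\xb$ for $\xba$ and let $s\in\R$. The following conditions are equivalent:
\begin{enumerate}
\item[(i)] $\varco(f;\xb|\xba)>s$.
\item[(ii)] The matrix $W-sP$ is positive semidefinite for one subspace $\rge(P,W)\in\Sp_f(\partial f)(\xb,\xba)$, and $\det(W-sP)>0$ for all of them.
\item[(iii)] $0\in\Ind_s(f;\xb|\xba)$ and $1\notin\Ind_s(f;\xb|\xba)$.
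\end{enumerate}
If $\xb$ is a local minimizer of $f-\skalp{\xba,\cdot}$, then $0\in\Ind_0(f;\xb|\xba)$. Consequently, such a minimizer is tilt-stable if and only if no $L\in\Sp_f(\partial f)(\xb,\xba)$ satisfies $\kappa_1(L)\leq0\leq\kappa_2(L)$.
\end{theorem}
\begin{proof}
ad ``(i)$\Rightarrow$(ii)'': By \eqref{EqAlpha1}, all the matrices $W-sP$ are positive definite.

ad ``(ii)$\Rightarrow$(iii)'': The positive semidefinite matrix contributes the index $0$. Since all determinants are positive, each set $\Ind_s(L)$ consists of one even number.

ad ``(iii)$\Rightarrow$(i)'': From $0\in\Ind_s(f;\xb|\xba)$ we get $s\leq\beta_1\leq\beta_2$. Since the index $1$ is absent, \eqref{EqMain} forces $\alpha_1>s$. Now use \eqref{EqAlpha1}.

For the remaining assertions we may subtract a linear function and assume $\xba=0$. Take $u$ from \eqref{EqU} with $s=0$. For $z\in\Omega$ and $(x,x^*)=\pi(z)$ we have $\psi(z)=\skalp{z,x}-\widehat f(x)-\frac\mu2\norm{x}^2$ and $\widehat f(x)=f(x)$. Hence
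\[u(z)=\frac1{2\mu}\norm{z}^2-\psi(z)=f(x)+\frac1{2\mu}\norm{x^*}^2.\]
So $\zb$ is a local minimizer of $u$. Lemma \ref{LemJensen} with $A=0$ shows that $\BH u(\zb)$ contains a positive semidefinite matrix. This means that $0\in\Ind_0(f;\xb|0)$. The last assertion follows from the equivalence of (i) and (iii) together with Theorem \ref{ThKnown}(iv).
\end{proof}

By Proposition \ref{PropPerturb}, a local minimizer of a prox-regular function thus fails to be tilt-stable exactly when arbitrarily small quadratic perturbations create nearby nondegenerate critical points of index one. We close with three further consequences of Theorem \ref{ThMain}, none of which assumes local minimality.

\begin{corollary}\label{CorFinal}
Let the lsc function $f$ be prox-regular at $\xb$ for $\xba$, and let $(P,W)$ range over the pairs that represent $\Sp_f(\partial f)(\xb,\xba)$.
\begin{enumerate}
\item[(i)] If the numbers $\det W$ are all positive or all negative, then all matrices $W$ have the same index.
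\item[(ii)] If the matrices $W$ form a bounded set, then the ranks of the projections $P$ form a set of consecutive integers.
\item[(iii)] Let $\Sigma\subset\gph\partial f$ consist of points of prox-regularity, and let $\{(x,x^*,f(x))\mv(x,x^*)\in\Sigma\}$ be connected. Then for every $s\in\R$ the union of the sets $\Ind_s(f;x|x^*)$ over $(x,x^*)\in\Sigma$ is a set of consecutive integers.
\end{enumerate}
\end{corollary}
\begin{proof}
ad (i): The set $\Ind_0(f;\xb|\xba)$ consists of consecutive integers of one parity, so it has one element.

ad (ii): If $s>\sup\norm{W}$, then $\Ind_s(\rge(P,W))=\{\rank P\}$ for every pair.

ad (iii): Suppose that $k$ is missing from the union. By Theorem \ref{ThMain}, the index set at each point of $\Sigma$ lies entirely below $k$ or entirely above $k$. The mapping $\BH\psi$ is bounded and has closed graph. So by Proposition \ref{PropMinty}, the index set at a point contains the index sets at all $f$-attentively nearby points. Both alternatives therefore define relatively open subsets of the connected set, and only one of them occurs.
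\end{proof}

Statement (ii) has content even for convex functions. It shows that a gap among the dimensions of the subspaces $\rge P$ forces the reduced Hessians to be unbounded. The indicator function of the second-order cone in $\R^n$, $n\geq4$, illustrates this at the origin for the zero subgradient. There the ranks are $0$, $1$, $n-1$ and $n$, and the finite curvatures fill $[0,\infty)$.

\begin{thebibliography}{99}
\bibitem{BaJa15} J. M. Ball, R. D. James, {\em Incompatible sets of gradients and metastability}, Arch. Ration. Mech. Anal. 218 (2015), 1363--1416.
\bibitem{Ch93} K.-C. Chang, {\em Infinite Dimensional Morse Theory and Multiple Solution Problems}, Birkh\"auser, Boston, 1993.
\bibitem{CoEdHa07} D. Cohen-Steiner, H. Edelsbrunner, J. Harer, {\em Stability of persistence diagrams}, Discrete Comput. Geom. 37 (2007), 103--120.
\bibitem{EvGa92} L. C. Evans, R. F. Gariepy, {\em Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.
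\bibitem{Fu89} J. H. G. Fu, {\em Curvature measures and generalized Morse theory}, J. Differential Geom. 30 (1989), 619--642.
\bibitem{Gfr24} H. Gfrerer, {\em On second-order variational analysis of variational convexity of prox-regular functions}, arXiv preprint, 2024.
\bibitem{GfrOut22} H. Gfrerer, J. V. Outrata, {\em On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives}, J. Math. Anal. Appl. 508 (2022), 125895.
\bibitem{Gu26} A. Guerra, {\em Quasiconvexity of the Burkholder function on symmetric matrices}, arXiv:2608.23388, 2026.
\bibitem{GuTi25} A. Guerra, R. Tione, {\em Constancy of the index for gradient mappings}, arXiv:2506.03906, 2025.
\bibitem{Je88} R. Jensen, {\em The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations}, Arch. Rational Mech. Anal. 101 (1988), 1--27.
\bibitem{Ki03} B. Kirchheim, {\em Rigidity and Geometry of Microstructures}, Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.
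\bibitem{Ko80} M. Kojima, {\em Strongly stable stationary solutions in nonlinear programs}, in: Analysis and Computation of Fixed Points (S. M. Robinson, ed.), Academic Press, New York, 1980, 93--138.
\bibitem{OuMi26} W. Ouyang, A. Milzarek, {\em From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials}, arXiv:2611.17164, 2026.
\bibitem{PolRo96} R. A. Poliquin, R. T. Rockafellar, {\em Prox-regular functions in variational analysis}, Trans. Amer. Math. Soc. 348 (1996), 1805--1838.
\bibitem{PolRo98} R. A. Poliquin, R. T. Rockafellar, {\em Tilt stability of a local minimum}, SIAM J. Optim. 8 (1998), 287--299.
\bibitem{Rob92} S. M. Robinson, {\em Normal maps induced by linear transformations}, Math. Oper. Res. 17 (1992), 691--714.
\bibitem{Ro19} R. T. Rockafellar, {\em Variational convexity and the local monotonicity of subgradient mappings}, Vietnam J. Math. 47 (2019), 547--561.
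\bibitem{Ro24} R. T. Rockafellar, {\em Variational convexity and prox-regularity}, preprint, 2024.
\bibitem{Sv92} V. \v{S}ver\'ak, {\em New examples of quasiconvex functions}, Arch. Rational Mech. Anal. 119 (1992), 293--300.
\end{thebibliography}

\end{document}
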